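# Model Reconstruction from One Gradient per Neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to lower-order terms, how many gradient explanations it takes to reveal a two-layer ReLU network. Milli, Schmidt, Dragan and Hardt reconstruct a network with $h$ hidden units from $O(h\log h)$ input gradients, provided that its weight vectors are separated in angle and linearly independent. We give a polynomial-time algorithm that uses $(1+o(1))h$ gradients and does not need linear independence. No algorithm succeeds with fewer than $h$. For membership queries in dimension $d$, the same method gives the optimal count $(1+o(1))dh$.

For linearly independent weights, the bound continues to hold when the separation is a small negative power of $h$. We also show that at separation $h^{-2}$ every algorithm needs $\Omega(h\log h)$ gradients.

## 1 Introduction

A service that explains its predictions by saliency maps hands out gradients of its model. Milli et al. [8] showed that these gradients can give the model away, and proved it for networks $f(x)=\langle w,\mathrm{ReLU}(Ax)\rangle$ with $A\in\mathbb R^{h\times d}$. Their algorithm finds each hidden unit by a binary search and spends $O(h\log h)$ queries in total.

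Such a network has $dh$ degrees of freedom, and a gradient consists of $d$ numbers. One could therefore hope for a single query per unit. Searching for the units one at a time cannot achieve this. Even after a unit has been located, reading off its weights takes one query on each side of its hyperplane.

We show that one query per unit is nevertheless asymptotically enough. Almost every number in every explanation can be converted into a parameter of the model.

### 1.1 Our contributions

**An optimal reconstruction algorithm.** Our main result removes both the logarithm and the independence assumption from the theorem of [8], and attains the best possible leading constant.

**Theorem 1 (informal).** *If the angles between the lines spanned by the rows of $A$ are bounded below by a constant, then with high probability $f$ can be reconstructed exactly, in polynomial time, from $(1+o(1))h$ gradient queries. If the rows are also linearly independent, then $h+O(h^{1-\gamma})$ queries suffice, for an absolute constant $\gamma>0$.*

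The output weights are arbitrary, and the width may be exponential in the dimension. Appendices B and C extend the result to membership queries and to networks with biases.

**Matching lower bounds.** For almost every network, an algorithm that makes fewer than $h$ gradient queries, or fewer than $dh$ membership queries, succeeds with probability zero (Theorem 4). Separation is also needed. At separation $\theta\ll1/h$, reconstruction takes $\Omega(h\log\frac1{h\theta})$ gradients even for independent rows (Theorem 5). So the logarithm in [8] is necessary at $\theta=h^{-2}$, while Theorem 1 removes it for $\theta\ge h^{-\gamma/3}$.

**Conclusion.** These results settle the gradient query complexity of two-layer networks with fixed separation. As in [8], the oracle and the arithmetic are exact. The constant $1$ is an asymptotic statement: our proof gives $\gamma=1/2000$, which we have not optimized. The last step of our algorithm, used alone, gives the simpler bound $O(h/\theta)$ at every width. We leave open the true size of the lower-order term and the effect of noise.

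## 2 Problem statement: reconstructing a separated two-layer ReLU network

The unknown function is
$$f(x)=\sum_{i=1}^h w_i\max(\langle A_i,x\rangle,0),\qquad x\in\mathbb R^d,$$
with unit vectors $A_i$ and weights $w_i\neq0$. A gradient query at $x$ returns $\nabla f(x)=\sum_i w_i\mathbb I\{\langle A_i,x\rangle\ge0\}A_i$. This also determines $f(x)=\langle\nabla f(x),x\rangle$. A membership query returns only $f(x)$.

For nonzero vectors $a,a'$, let $\operatorname{dist}(a,a')$ be the sine of the angle between them. This is a metric on lines through the origin. We make one assumption:

> The network is **$\theta$-separated** for some $\theta\in(0,1]$: $\operatorname{dist}(A_i,A_j)\ge\theta$ for all $i\ne j$.

The condition $|\langle A_i,A_j\rangle|\le1-c$ used in the proof in [8] implies this with $\theta=\sqrt c$.

The learner knows $h$ and $\theta$. It may also know an integer $k_0\in[1,h]$ such that every $k_0$ rows are linearly independent; $k_0=1$ is always valid. Put
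$$k=\max\Big\{k_0,\ \frac{\log h}{\log(5/\theta)}\Big\},\qquad \gamma=\frac1{2000}.$$

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every $\theta$-separated $f$ and every $\delta\in(0,1/2)$, Algorithm 1 returns $\hat f=f$ with probability at least $1-\delta$, using $\mathrm{poly}(d,h,1/\theta,\log(1/\delta))$ arithmetic operations. Its number of gradient queries is at most*
$$h+\frac{Ch}{\theta^2k^{\gamma}}+\frac C\theta\log^2(2h)\log\frac1\delta \tag{1}$$
*in expectation, and also with probability at least $1-Ck^{-\gamma}$. It never exceeds $\frac C\theta\big(h+\log^2(2h)\log\frac1\delta\big)$.*

For fixed $\theta$ and $\delta$ we have $k\to\infty$ as $h\to\infty$, so (1) is $(1+o(1))h$. Under the assumptions of [8] we may take $k=h$.

## 3 Algorithm

Call a function $\frac12w|\langle a,x\rangle|$ with $w\neq0$ and $\|a\|=1$ a *unit* with direction $a$. The distance between two units is the distance between their directions. Since $\max(s,0)=(s+|s|)/2$,
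$$f(x)=\langle v_0,x\rangle+\sum_{i=1}^h\varphi_i(x),\qquad \varphi_i(x)=\tfrac12w_i|\langle A_i,x\rangle|,\qquad v_0=\tfrac12\sum_iw_iA_i.$$
It suffices to find $\Phi=\{\varphi_1,\dots,\varphi_h\}$, because one more gradient then gives $v_0$.

A unit *crosses* a segment if its hyperplane meets the segment. If the segment has direction $e$, the gradient of the unit changes along it by the *jump* $z=w\operatorname{sgn}(\langle a,e\rangle)a$. The jump determines the unit, which is
$$\operatorname{unit}(z,e):\ x\mapsto\tfrac12\operatorname{sgn}(\langle z,e\rangle)\,|\langle z,x\rangle|.$$
If $\langle z,e\rangle=0$, we agree that this expression yields nothing. The *difference* of a segment is $\nabla f$ at its end minus $\nabla f$ at its start. It is the sum of the jumps of the $\varphi_i$ that cross the segment. Almost surely none of our queries lies on a hyperplane, and we ignore null events throughout.

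The idea is to divide the units into blocks and first learn only the span of each block. This costs about one query per unit, since a query is useful as soon as it produces a new dimension. When the spans of several blocks form a direct sum, any further answer splits into one answer for each block. All these blocks can then share a single search for their individual units. There are three steps:

1. Recover most of the span of each block (Algorithm 1a).
2. Recover most of the units by a shared search (Algorithm 1b).
3. Remove the remaining errors (Algorithm 1c).

Let $n=\lfloor k^\gamma\rfloor$, and let $n_0$ be a sufficiently large absolute constant. All constants in $O(\cdot)$ are absolute.

> **Algorithm 1: recovery of $f$.** Set $\delta'=\delta/(2h)$.
>
> 1. If $n<\max(n_0,1/\theta)$, go to line 4.
> 2. Run Algorithms 1a and 1b on every chord (defined below), stopping early if $h+h/n$ queries do not suffice. Let $H$ be the set of units produced.
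> 3. Set $H\gets\mathit{correct}(H,h/n^2,\delta')$. If $\mathit{verify}(H,\delta')$ accepts, go to line 5.
> 4. Set $H\gets\mathit{correct}(\emptyset,h,\delta')$.
> 5. Query a Gaussian point $x$, set $\hat v_0=\nabla f(x)-\sum_{\varphi\in H}\nabla\varphi(x)$, and return $\langle\hat v_0,\cdot\rangle+\sum_{\varphi\in H}\varphi$.

### 3.1 Step one: recovering the spans of the blocks

In Sections 3.1 and 3.2 we have $n\ge\max(n_0,1/\theta)$ and $h\ge k\ge n^{2000}$.

**Chords.** Let $J=\lceil h/n^{964}\rceil$ and $T=h\tan\frac{\pi}{2J}$. Then $n^{964}\le T\le2n^{964}$ and $JT=O(h)$. Draw independent $u,v\sim\mathcal N(0,I_d)$. For each angle $\alpha\in\{0,\pi/J,\dots,(J-1)\pi/J\}$, put
$$p=u\cos\alpha+v\sin\alpha,\qquad q=-u\sin\alpha+v\cos\alpha,$$
and call $\{hp+tq:|t|\le T\}$ a *chord*. Up to positive scaling of points, the chords tile half of the ellipse $\alpha\mapsto u\cos\alpha+v\sin\alpha$. Hence every $\varphi_i$ crosses exactly one chord. For each chord, $p$ and $q$ are independent standard Gaussians. We analyze one chord and later add expectations.

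**Blocks.** We only query on lines parallel to the chord,
$$x_y(t)=hp+y+tq.$$
Write $\beta_i=\langle A_i,q\rangle$. Unit $i$ crosses the line with offset $y$ at time
$$\tau_i(y)=-\langle A_i,hp+y\rangle/\beta_i,$$
and its jump is always $z_i=w_i\operatorname{sgn}(\beta_i)A_i$. Put $t_i=\tau_i(0)$.

Divide $[-T,T]$ into $M=n^{14}$ intervals $I_1,\dots,I_M$ of length $L=2T/M\in[2n^{950},4n^{950}]$. The *blocks* are $S_j=\{i:t_i\in I_j\}$, and their union is $S$. The other parameters are
$$\ell=n^{49},\quad D=n^{26},\quad R=D\ell=n^{75},\quad \sigma=n^{400},$$
$$\Gamma=Ln^{-4},\quad Q=\lceil Ln^{-3}\rceil,\quad\Lambda=Ln^8.$$
Step two will use the offset $\Lambda g'$, where $g'$ is a fresh standard Gaussian. Let $S'=\{i:|\tau_i(\Lambda g')|\le T\}$.

We need two probabilistic lemmas, both proved in Appendix A. The second replaces the assumption of linear independence.

**Lemma 1.** *Let $y=sg$, where $s\ge0$ and $g\sim\mathcal N(0,I_d)$. Let $I$ be a possibly random interval of fixed length $\lambda$. Suppose $p,q,g,I$ are independent.*

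*(a) The number $N$ of indices with $\tau_i(y)\in I$ satisfies $\mathbb EN\le\lambda$ and $\mathbb EN(N-1)\le n\lambda^2$. Thus $\mathbb EN^2\le2n\lambda^2$ if $\lambda\ge1$. In expectation, at most $\lambda\epsilon^2$ of these indices have $|\beta_i|\le\epsilon$, and at most $\lambda e^{-n^2/2}$ have $|\beta_i|>n$.*

*(b) In expectation, at most $\lambda s^2/\rho^2$ indices have $|\tau_i(y)-t_i|\ge\rho$ and at least one of $t_i,\tau_i(y)$ in $I$.*

*(c) Given $p$ and $q$, and for $i\neq i'$, the variable $\tau_i(y)-\tau_{i'}(y)$ is Gaussian with standard deviation at least $s/(n|\beta_i|)$.*

**Lemma 2.** *The rows $A_i$ with $i\in S\cup S'$ are linearly independent with probability $1-O(n^{-67})$.*

> **Algorithm 1a: recovery of the spans.** For each interval $I_j=[a,a+L]$, set $U_j=\{0\}$ and perform $Q$ independent *runs*, each as follows.
>
> 1. Draw $g\sim\mathcal N(0,I_d)$ and a uniform $t\in[a+\Gamma,\ a+L-\Gamma-R]$. Query $x_{\sigma g}(t)$.
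> 2. For $s=1,\dots,D$, query $x_{\sigma g}(t+s\ell)$ and subtract the previous answer. If this difference lies in $U_j$, end the run. Otherwise replace $U_j$ by the span of $U_j$ and the difference.

Block $j$ costs at most $\dim U_j+2Q$ queries. The $s$-th *step* of a run is the segment $x_{\sigma g}([t+(s-1)\ell,t+s\ell])$. An *intruder* of block $j$ is an index outside $S_j$ whose unit crosses one of the $QD$ steps of that block, whether or not the step is executed. An intruder has $|\tau_i(\sigma g)-t_i|\ge\Gamma$ in the run concerned. By Lemma 1(b), the expected total number of intruders is at most
$$MQR\,\sigma^2/\Gamma^2=O(n^{894}/L)=O(n^{-56}). \tag{2}$$

We compare Algorithm 1a with an *ideal process* that uses the same random choices. In this process, the difference of a step is replaced by the indicator vector in $\mathbb R^{S_j}$ of the members of $S_j$ that cross the step. Let $W_j\subseteq\mathbb R^{S_j}$ be the subspace it builds. If block $j$ has no intruder and its rows are independent, then the injective map $c\mapsto\sum_ic_iz_i$ carries the ideal process to the real one. In that case $\dim U_j=\dim W_j$.

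**Lemma 3.** $\mathbb E\big[|S_j|-\dim W_j\big]=O(Ln^{-4})$.

*Proof.* Write $B=S_j$. By Lemma 1(a), $\mathbb E|B|\le L$ and $\mathbb E|B|^2\le2nL^2$. Let $N$ be the number of units that cross the first step of a random run. Call $(p,q)$ *regular* if
$$|B|\le n^5L,\qquad \mathbb E[N^2\mid p,q]\le n^{10}\ell^2,\qquad |\beta_i|\le n\ \text{ for all } i\in B.$$
By Lemma 1(a) and Markov's inequality, regularity fails with probability at most $5n^{-9}$. By Cauchy–Schwarz, the irregular case contributes $O(Ln^{-4})$ to the expectation.

Let $W$ be the current subspace of the ideal process, and let $\Pi$ be the orthogonal projection of $\mathbb R^B$ onto $W^\perp$. Call $i\in B$ *central* if $|\beta_i|\ge n^{-2}$ and $t_i$ is at least $3\Gamma$ from both ends of $I_j$. The expected number of noncentral indices is $O(Ln^{-4})$ by Lemma 1(a). Call $i$ *heavy* if it is central and $\Pi_{ii}\ge n^{-4}$. The process is *active* while at least $Ln^{-4}$ indices are heavy. The entries $\Pi_{ii}$ only decrease, so an inactive process stays inactive. Moreover,
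$$|B|-\dim W=\operatorname{tr}\Pi\le\#\{\text{noncentral}\}+n^{-4}|B|+Ln^{-4}+|B|\,\mathbb I\{\text{active}\}. \tag{3}$$

We claim that if $(p,q)$ is regular and the process is active, then the next run adds $D$ dimensions with probability at least $n^{-18}/32$. To prove this, condition on $p,q$ and $W$. Only $t$ and $g$ remain random, and the density of $t$ is between $1/L$ and $2/L$ on its range. Abbreviate $\tau_i=\tau_i(\sigma g)$. By Lemma 1(c), for distinct $i,i'\in B$ the Gaussian $\tau_i-\tau_{i'}$ has standard deviation at least $\sigma/n^2$.

Fix a set $K$ of exactly $\lceil Ln^{-4}\rceil$ heavy indices. Let $N_s$ count the members of $K$ that cross step $s$, and put $\mu=\ell n^{-4}/2$.

*The first step often contains many heavy indices.* For $i\in K$ we have $|\tau_i-t_i|\le\sigma n^2|\langle A_i,g\rangle|$, which is at most $\Gamma$ with probability at least $1/2$. In that case $[\tau_i-\ell,\tau_i]$ lies in the range of $t$, because $\ell\le R\le\Gamma$. So $\mathbb EN_1\ge|K|\ell/(2L)\ge\mu$. The Paley–Zygmund inequality gives
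$$P(N_1\ge\mu/2)\ge\frac{\mu^2}{4n^{10}\ell^2}=\frac{n^{-18}}{16}. \tag{4}$$

*The other steps resemble the first.* Fix $s\ge2$, and let $\rho=(s-1)\ell\in[\ell,R]$ and $\kappa(x)=\max(\ell-|x|,0)$. For fixed $g$, expanding the square and integrating over all real starting times gives
$$\int_{\mathbb R}(N_1-N_s)^2\,dt=\sum_{i,i'\in K}\big[2\kappa(\tau_i-\tau_{i'})-\kappa(\tau_i-\tau_{i'}+\rho)-\kappa(\tau_i-\tau_{i'}-\rho)\big].$$
Each diagonal term equals $2\ell$. For $i\ne i'$, the density $\psi$ of $\tau_i-\tau_{i'}$ satisfies $|\psi''|\le n^6/\sigma^3$. Since $\int\kappa=\ell^2$, the expectation of the corresponding term is
$$\int\kappa(x)\big[2\psi(x)-\psi(x-\rho)-\psi(x+\rho)\big]dx\le\ell^2R^2n^6/\sigma^3.$$
We have $|K|\ell R^2n^6\le4n^{1155}\le\sigma^3$, so the off-diagonal terms contribute at most $\ell|K|$ in total. Therefore
$$\mathbb E(N_1-N_s)^2\le\frac2L\cdot3\ell|K|\le24\mu.$$
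By Markov's inequality and a union bound,
$$P(N_1\ge\mu/2\text{ and some }N_s=0)\le96D/\mu=192n^{-19}. \tag{5}$$

*Heavy indices rarely cancel.* Let $F_s$ be the set of members of $B$ that cross step $s$, and let $F$ be the disjoint union of the $F_s$. Let $E$ be the off-diagonal part of the $F\times F$ submatrix of $\Pi$. For distinct $i,i'\in B$,
$$P(i\in F)\le\frac{2R}L,\qquad P(i,i'\in F)\le\frac{2R}L\,P(|\tau_i-\tau_{i'}|\le R)\le\frac{2R^2n^2}{L\sigma}.$$
Also $\sum_{i,i'}\Pi_{ii'}^2=\operatorname{tr}\Pi\le|B|\le n^5L$. It follows that $\mathbb E|F|\le2n^{80}$ and $\mathbb E\|E\|_{\rm Frob}^2\le2n^{-243}$. So, except with probability $4n^{-20}$,
$$|F|\le n^{100}\quad\text{and}\quad\|E\|_{\rm Frob}\le n^{-110}. \tag{6}$$

Suppose that (6) holds and every $N_s$ is positive. Consider $c=\sum_sc_s\mathbf 1_{F_s}$ with $\max_s|c_s|=1$. Some heavy coordinate of $c$ has absolute value $1$, and hence
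$$c^\top\Pi c\ge n^{-4}-\|E\|_{\rm Frob}|F|>0.$$
Thus $\mathbf 1_{F_1},\dots,\mathbf 1_{F_D}$ are independent modulo $W$, and the run adds all of them. By (4)–(6), this has probability at least
$$n^{-18}/16-192n^{-19}-4n^{-20}\ge n^{-18}/32,$$
which proves the claim.

A process that is active at the end was active before each of its $Q$ runs, and its total gain in dimension is at most $|B|$. For regular $(p,q)$, the claim therefore gives
$$P(\text{active at the end}\mid p,q)\cdot QD\,n^{-18}/32\le|B|.$$
The regular case thus contributes at most $32n^{18}\,\mathbb E|B|^2/(QD)\le64Ln^{-4}$ to the expectation of the last term of (3). The other terms of (3) have expectation $O(Ln^{-4})$. ∎

### 3.2 Step two: recovering the units from the spans

We now query a grid on one more line. The grid is much too coarse to separate all the units of the chord. However, the large offset scatters each block, so the grid does separate most units from the other members of their own block.

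> **Algorithm 1b: recovery of most units.** Set $U_0=\{0\}$, and let $U$ denote the current sum $U_0+U_1+\dots+U_M$. Divide $x_{\Lambda g'}([-T,T])$ into $\lceil2T/n^3\rceil$ equal *cells* and query their endpoints. For each cell, with difference $\Delta$:
>
> 1. While $\Delta\notin U$, perform an *insertion*. Bisect the cell $\lceil1003\log_2n\rceil$ times, always keeping a half whose difference is outside $U$. Let $z$ be the difference of the final piece. If $t\mapsto\langle z,hp+tq\rangle$ has a unique zero and it lies in $I_j$, add $z$ to $U_j$. Otherwise add $z$ to $U_0$.
> 2. Choose a decomposition $\Delta=\sum_{j=0}^M\Delta_j$ with $\Delta_j\in U_j$. Output $\operatorname{unit}(\Delta_j,q)$ for each $j\ge1$.

A suitable half always exists, since the differences of two halves add up to the difference of the whole. The inserted vectors are linearly independent and lie in $\operatorname{span}\{A_i:i\in S'\}$. Hence there are never more than $|S'|$ insertions.

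**Theorem 2.** *When run to completion on all chords, Algorithms 1a and 1b make at most $h+X$ queries and output a set $H$ of units, where*
$$X\ge0,\qquad\mathbb EX=O(hn^{-3}),\qquad\mathbb E|H\triangle\Phi|=O(hn^{-3}).$$

*Proof.* Fix a chord. Let $\mathcal G$ be the event that

- no block has an intruder;
- the rows indexed by $S\cup S'$ are independent; and
- no possible final piece of a bisection is crossed by two units.

The possible final pieces partition $[-T,T]$ into intervals of a common length $\xi\le n^{-1000}$. By Lemma 1(a), the last condition fails with probability at most $(2T/\xi)n\xi^2=O(n^{-35})$. Together with (2) and Lemma 2, this gives $P(\mathcal G^c)=O(n^{-35})$. By Cauchy–Schwarz and Lemma 1(a),
$$\mathbb E\big[(|S|+|S'|)\,\mathbb I\{\mathcal G^c\}\big]=O(Tn^{-17}). \tag{7}$$

If $i\in S\triangle S'$, then either $t_i$ is within $Tn^{-4}$ of $\pm T$, or $|\tau_i(\Lambda g')-t_i|\ge Tn^{-4}$. Since $\Lambda=2Tn^{-6}$, parts (a) and (b) of Lemma 1 give
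$$\mathbb E|S\triangle S'|=O(Tn^{-4}). \tag{8}$$

Assume $\mathcal G$. Put $S_0=S'\setminus S$ and $V_j=\operatorname{span}\{A_i:i\in S_j\}$. The sum $V_0+\dots+V_M$ is direct, and $U_j\subseteq V_j$ after step one. Each inserted vector is a single jump $z_i$, and the associated zero is $t_i$. So insertions preserve the inclusions $U_j\subseteq V_j$. Each insertion raises a dimension, so their number is at most
$$|S_0|+\sum_{j\ge1}(|S_j|-\dim W_j).$$
By Lemma 3, (7) and (8), the expected number of insertions, on and off $\mathcal G$, is $O(Tn^{-4})$.

*Queries.* After step one, $\dim U_j$ is always at most $|S_j|$ plus the number of intruders of block $j$. The chord therefore costs at most
$$|S|+\#\{\text{intruders}\}+2MQ+\lceil2T/n^3\rceil+1+O(\log n)\cdot\#\{\text{insertions}\}$$
queries. The terms after $|S|$ are nonnegative and have total expectation $O(Tn^{-3})$.

*Errors.* On $\mathcal G$, directness implies that $\Delta_j$ is the sum of the $z_i$ over those $i\in S_j$ that cross the cell. Say that $i\in S$ *collides* if it shares a cell with another member of its block. Every noncolliding $i\in S\cap S'$ yields the output $\varphi_i$. The number of false outputs is at most the number of colliding indices.

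Given $p$ and $q$, two indices $i,i'$ share a cell with probability at most $n^4|\beta_i|/\Lambda$, by Lemma 1(c). Given $q$, both belong to $S_j$ with probability at most $nL^2|\beta_i\beta_{i'}|/h^2$, by (11) in Appendix A. The expected number of colliding indices is thus
$$O(ML^2n^5/\Lambda)=O(Tn^{-3}).$$
Off $\mathcal G$, at most $|S|$ units are missed and at most $M\lceil2T/n^3\rceil=O(Tn^{11})$ are output. Using (7), (8) and $P(\mathcal G^c)=O(n^{-35})$, the expected number of missed members of $S$ and false outputs is $O(Tn^{-3})$.

Finally, sum over the $J$ chords. Their sets $S$ partition $[h]$, and $JT=O(h)$. ∎

### 3.3 Step three: correcting the remaining errors

The *errors* of $H$ are the *missing* units $\Phi\setminus H$ and the *false* units $H\setminus\Phi$. A binary search of depth $\log h$ for each error could cost more than all the queries so far. We instead spend $O(\theta^{-1}\log(2h/m))$ queries per error when about $m$ errors remain. This section makes no assumption on $n$.

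The *residual* of a segment is its difference minus the jumps of the members of $H$ that cross it. Only errors contribute to the residual.

To *probe* a unit vector $\nu$, draw a standard Gaussian $x$ in $\nu^\perp$, compute $z=\nabla f(x+\eta\nu)-\nabla f(x-\eta\nu)$, and return $\operatorname{unit}(z,\nu)$. Here $\eta>0$ is a small parameter.

Since $\langle A_i,x\rangle\sim\mathcal N(0,\operatorname{dist}(A_i,\nu)^2)$, a unit at distance at least $\theta/2$ from $\nu$ crosses the probed segment with probability at most $2\eta/\theta$. At most one true unit is closer than $\theta/2$. So, except with probability $2h\eta/\theta$, the probe agrees with an *ideal probe* that ignores the distant units. An ideal probe returns a true unit or nothing, and it returns $\varphi_i$ if $\nu=\pm A_i$.

A *random segment at scale* $m\ge1$ is $\{x+te:|t|\le\lambda/2\}$, where $x,e$ are independent standard Gaussians and $\lambda=\theta/(100m)$.

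> **Algorithm 1c: $\mathit{correct}(H,m_0,\delta)$.** While two members of $H$ are at distance less than $\theta/2$, delete both. Then, for $m=m_0,m_0/2,m_0/4,\dots$, as long as $m\ge1$, perform $\lceil C_1\theta^{-1}(m+\log(2h/\delta))\rceil$ *trials*, each as follows.
>
> 1. Draw a random segment at scale $m$. If its residual is zero, end the trial.
> 2. Bisect it $\lceil\log_2(2h/m)\rceil$ times, always keeping a half with nonzero residual. Let $z$ be the residual of the final piece.
> 3. If a member of $H$ crosses this piece, choose one and probe its direction. Delete it unless the probe returns it.
> 4. Probe $z/\|z\|$. If a unit is returned, add it to $H$ and delete all other members at distance less than $\theta/2$ from it.

Here $C_1$ is a large absolute constant. We choose $\eta$ so that $2h\eta/\theta$ times the maximum number of probes is $\delta/2$.

**Lemma 4.** *Suppose $H$ is $(\theta/2)$-separated and $m/2<|H\triangle\Phi|\le m$. A random segment at scale $m$ has nonzero residual with probability at least $\theta/3000$. If also $m\le h$, a trial with ideal probes reduces the number of errors with probability at least $\theta/3000$.*

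*Proof.* A given unit crosses the segment with probability $\frac2\pi\arctan\frac\lambda2\ge\lambda/4$. By (10) in Appendix A, two units at distance at least $\theta/2$ both cross a given subsegment of parameter length $\xi$ with probability at most $\xi^2/\theta$.

One of the two kinds of error has more than $m/4$ members. By inclusion–exclusion within that kind, some error crosses the segment with probability at least $m\lambda/16-m^2\lambda^2/(2\theta)$. Two errors of the same kind cross it with probability at most $m^2\lambda^2/\theta$.

Suppose that some error crosses, but no two of the same kind do. Distinct units have distinct jumps, so a missing unit and a false unit cannot cancel. A subsegment then has nonzero residual exactly when an error crosses it.

When $m\le h$, we exclude one more event. In this case $|H|\le2h$, and the possible final pieces have length $\xi\le\lambda m/(2h)$. The probability that one of them is crossed by a false unit and by another member of $H$ is at most
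$$(\lambda/\xi)\cdot2hm\cdot\xi^2/\theta\le m^2\lambda^2/\theta.$$
Outside this event, if a false unit crosses the final piece, then line 3 selects and deletes it. If none does, then $z$ is the jump of a missing unit, and line 4 adds that unit.

In both parts of the lemma, the favorable event has probability at least
$$\frac{m\lambda}{16}-\frac{5m^2\lambda^2}{2\theta}=\frac\theta{1600}-\frac\theta{4000}\ge\frac\theta{3000}.\qquad∎$$

**Theorem 3.** *For $1\le m_0\le h$, Algorithm 1c always makes*
$$O\Big(\frac1\theta\Big(m_0\log\frac{2h}{m_0}+\log^2(2h)\log\frac{2h}\delta\Big)\Big) \tag{9}$$
*queries. If $|H\triangle\Phi|\le m_0$ initially, it returns $\Phi$ with probability at least $1-\delta$.*

*Proof.* A trial at scale $m$ costs $O(\log(2h/m))$ queries. Summing over trials and scales gives (9).

Except with probability $\delta/2$, the execution agrees with one that uses ideal probes, so we analyze the latter. Each pair deleted at the start contains a false unit, so these deletions do not increase the number of errors. Afterwards only true units are added, only false units are deleted, and $H$ stays $(\theta/2)$-separated.

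Suppose scale $m$ begins with at most $m$ errors. While more than $m/2$ remain, each trial removes an error with conditional probability at least $\theta/3000$, by Lemma 4. By a Chernoff bound, at most $m/2$ errors remain at the end of the scale, except with probability $\delta/(2h)$. There are at most $h$ scales, and the last has $m/2<1$. ∎

The test $\mathit{verify}(H,\delta)$ first rejects unless $H$ consists of $h$ units that are $\theta$-separated. For each power of two $m\in[1,4h]$, it then draws $\lceil3000\theta^{-1}\log(1/\delta)\rceil$ random segments at scale $m$. It accepts if all their residuals vanish.

The test always accepts $\Phi$. Any other $H$ that passes the first check has between $1$ and $2h$ errors, so by Lemma 4 it is accepted with probability at most $\delta$. The test costs $O(\theta^{-1}\log(2h)\log(1/\delta))$ queries.

We can now combine the three steps.

*Proof of Theorem 1.* The output can be wrong only if line 3 of Algorithm 1 accepts a wrong set or line 4 fails. The probability of this is at most $2\delta'\le\delta$. The computation consists of linear algebra on polynomially many vectors.

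Put $Y=\theta^{-1}\log^2(2h)\log(2h/\delta)$. By (9), line 4 costs $O(h/\theta+Y)$ queries. Lines 2, 3 and 5 together cost at most
$$h+\frac hn+O\Big(\frac{h\log n}{\theta n^2}+Y\Big)=h+O\Big(\frac h{\theta n}+Y\Big).$$
Since $k\le h$, we have $\log^3(2h)=O(h/k^\gamma)$, and hence
$$Y=O\Big(\frac h{\theta k^\gamma}+\frac1\theta\log^2(2h)\log\frac1\delta\Big).$$
This proves the worst-case bound.

If $n<\max(n_0,1/\theta)$, then $\theta k^\gamma=O(1)$, and the worst-case bound already implies (1). Otherwise we apply Theorem 2 and Markov's inequality. With probability $1-O(1/n)$, line 2 runs to completion and leaves at most $h/n^2$ errors. By Theorem 3, line 4 is therefore reached with probability at most $O(1/n)+\delta'=O(1/n)$.

Bound (1) holds whenever line 4 is skipped. The expected cost of line 4 is $O(h/(\theta n)+Y)$, so (1) also holds in expectation. ∎

## 4 Lower bounds

The algorithms in this section may be adaptive, randomized and computationally unbounded. We require only that they are measurable.

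### 4.1 One gradient per unit is necessary

Fix $d\ge2$ and signs $\epsilon_1,\dots,\epsilon_h$. For $Z\in\mathbb R^{h\times d}$, let $f_Z(x)=\sum_i\epsilon_i\max(\langle Z_i,x\rangle,0)$.

**Theorem 4.** *Charge $d$ for a gradient query and $1$ for a membership query. For every algorithm and Lebesgue-almost every $Z$, the probability that the algorithm outputs $f_Z$ at total charge less than $dh$ is zero.*

If $d\ge h$ and $\theta<1$, the matrices with independent, $\theta$-separated rows contain a nonempty open set. So the bound applies under the assumptions of [8].

*Proof.* Let $Z$ have independent standard Gaussian entries. Fix the algorithm's random choices, and abort it before its charge reaches $dh$.

Fix a sequence of $dh$ activation patterns in $\{0,1\}^h$. Consider the modified oracle that answers the $l$-th query as though the $l$-th pattern were the true one. Against this oracle, the algorithm observes fewer than $dh$ adaptively chosen linear functionals of $Z$. By induction on the observations, the conditional law of $Z$ is a nondegenerate Gaussian on an affine subspace of positive dimension. In particular, it has no atoms.

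Almost surely, the rows of $Z$ are nonzero and pairwise nonparallel. For such $Z$, the gradient jumps of $f_Z$ determine the rows up to order and sign. Any given output is thus correct for only finitely many such $Z$, so success against the modified oracle has probability zero.

Every real execution coincides with the execution for one of the finitely many pattern sequences. A union bound and Fubini's theorem finish the proof. ∎

### 4.2 A logarithm is necessary at small separation

**Theorem 5.** *Let $h$ be even, $d\ge h+2$ and $\theta\le10^{-4}/h$. Suppose an algorithm makes at most $N$ gradient queries and reconstructs each $\theta$-separated network with $h$ independent rows with probability at least $1/2$. Then $N=\Omega(h\log\frac1{h\theta})$.*

We hide $h/2$ thin wedges in a plane. The remaining coordinates make the rows independent, but they enter at random scales that the learner cannot find.

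*Proof.* Put
$$r=h/2,\quad V=\lfloor1/(36h\theta)\rfloor,\quad\omega=1/(8rV),\quad K=100/\omega,\quad G=2^{N+6}.$$
Name the first $h+2$ input coordinates $\xi_1,\xi_2,y_1,y_1',\dots,y_r,y'_r$. For each $j\in[r]$, independently draw $s_j$ uniformly from $\{j/r+4\omega v:v=0,\dots,V-1\}$, and $\rho_j,\rho_j'$ uniformly from $\{K^{-1},\dots,K^{-G}\}$. Define the linear forms
$$a_j(x)=\xi_1-s_j\xi_2+\rho_jy_j+\rho_j'y_j',\qquad a_j'(x)=a_j(x)-\omega\xi_2-K^{-G-1}y_j',$$
and let $f=\sum_j[\max(a_j,0)-\max(a_j',0)]$.

Inspecting the coefficients of $y_j$ and then of $y_j'$ shows that the forms $a_j$ and $a_j-a_j'$ are independent. Hence so are the $h$ rows. Each row has norm at most $3$, and any two have a $2\times2$ minor of absolute value at least $\omega$. Their distance is therefore at least $\omega/9\ge\theta$.

A query *hits* pair $j$ if exactly one of $a_j,a_j'$ is nonnegative there. It is *charged* to $j$ if $\xi_2\ne0$ and
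$$\xi_1/\xi_2\in[j/r-\omega,\ j/r+1/(2r)].$$
These intervals are disjoint, so a query is charged to at most one pair.

Fix $j$, the other pairs and the algorithm's random choices. Until pair $j$ is hit, its contribution to each answer is either zero or the fixed vector $\nabla(a_j-a'_j)$. The executions without a hit therefore form a binary tree that does not depend on $(s_j,\rho_j,\rho_j')$. It has fewer than $2^N$ query nodes and at most $2^N$ leaves. A leaf is correct for at most one value of this triple. So success without a hit has probability at most $2^N/G=1/64$.

Let $|\xi|=\max(|\xi_1|,|\xi_2|)$. Call $(\rho_j,\rho_j')$ *generic* if, at every node of the tree, any two nonzero numbers among $|\xi|$, $\rho_j|y_j|$ and $\rho_j'|y_j'|$ differ by a factor of at least $K$. Each comparison fails with probability at most $2/G$. Thus genericity fails with probability at most $6\cdot2^N/G=6/64$.

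Fix generic scales and a node. If all three numbers vanish, so do both forms. Otherwise one of the following holds.

- The largest is $\rho_j|y_j|$ or $\rho_j'|y_j'|$. The other terms total at most $5/K$ times it, so both forms have the sign of that term, whatever $s_j$ is.
- The largest is $|\xi|$, and $|\xi_1|>3|\xi_2|$. Since $0<s_j<s_j+\omega\le2$, both forms have the sign of $\xi_1$.
- The largest is $|\xi|$, and $|\xi_1|\le3|\xi_2|$. The terms in $y_j,y_j'$ total at most $9|\xi_2|/K<\omega|\xi_2|$. Both forms have the sign of $-\xi_2$ if $\xi_1/\xi_2\le s_j-\omega$, and the sign of $\xi_2$ if $\xi_1/\xi_2\ge s_j+2\omega$.

Consequently, an uncharged query is not a hit, and its answer does not depend on $s_j$. A charged query is a hit for at most one value of $s_j$.

As $s_j$ varies, the execution branches only at charged queries. Hence fewer than $2^b$ values of $s_j$ lead to a hit within the first $b$ charged queries. For $b=\lfloor\log_2V\rfloor-3$, this has probability at most $1/8$.

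Now average over the other pairs and the random choices. More than $b$ queries are charged to $j$ with probability at least $1/2-7/64-1/8>1/4$. Summing over $j$ gives $N\ge rb/4$. ∎

## 5 Related work

Milli et al. [8] introduced learning from input gradients. We use their observation that a gradient jump reveals a hidden unit, and their use of random lines, which they relate to work of Baum [2]. With the separation made explicit, their argument gives $O(h\log\frac h{\theta\delta})$ queries for independent rows. That bound is better than ours for very small $\theta$, and Theorem 5 shows that it is tight for $\theta\le h^{-2}$ and constant $\delta$.

Daniely and Granot [5] replace independence by a general position assumption with a parameter $\Delta$. They use $O(dh+h\log(1/\Delta))$ membership queries, and also treat a class of three-layer networks. Their two-layer algorithm performs a binary search and two gradient estimates for each unit, and their assumption forces $\log(1/\Delta)=\Omega(\log h)$. We borrow their device of recovering the units up to one linear term, which avoids sign recovery.

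Jagielski et al. [7] and Carlini et al. [3] speed up the search in practice by intersecting linear pieces, without a worst-case linear bound. Chen, Klivans and Meka [4] learn arbitrary two-layer networks approximately under Gaussian inputs, using polynomially many queries. Their example of three units that cancel outside a narrow region shows that, without independence, a cost of order $1/\theta$ is unavoidable. Jayaram, Woodruff and Zhang [9] use gradients to recover the span of the first layer, or part of it. Our first step recovers the spans of many small blocks, and must do so while wasting almost no queries.

Two of our tools come from other areas. Subtracting the current estimate and repeatedly halving the number of errors is standard in sparse recovery; see Gilbert et al. [6]. Bounding rank through small off-diagonal entries is also standard; see Barak et al. [1] for its use with sparse designs.

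## Appendix A. Omitted proofs for Algorithms 1a–1c

Let $p\sim\mathcal N(0,I_d)$, and fix vectors $q,y,y'$ and intervals $I,I'$. For a unit vector $a$, the hyperplane $a^\perp$ meets $p+y+Iq$ exactly when $\langle a,p\rangle$ lies in a certain interval of length $|I||\langle a,q\rangle|$. The density of $\langle a,p\rangle$ is at most $1/\sqrt{2\pi}$. For another unit vector $a'$, the joint density of $\langle a,p\rangle$ and $\langle a',p\rangle$ is at most $1/(2\pi\operatorname{dist}(a,a'))$. Hence
$$P\big(a^\perp\text{ meets }p+y+Iq,\ \ a'^\perp\text{ meets }p+y'+I'q\big)\le\frac{|I||I'|\,|\langle a,q\rangle\langle a',q\rangle|}{2\pi\operatorname{dist}(a,a')}. \tag{10}$$
For the lines of Section 3.1, the same density bounds give, with probability over $p$ alone and $i\ne i'$,
$$P(\tau_i(y)\in I)\le\frac{|I||\beta_i|}{\sqrt{2\pi}\,h},\qquad P(\tau_i(y)\in I,\ \tau_{i'}(y')\in I')\le\frac{|I||I'||\beta_i\beta_{i'}|}{2\pi\theta h^2}. \tag{11}$$

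*Proof of Lemma 1.* (a) Average (11) and sum over indices. Use $1/\theta\le n$, $\mathbb E|\beta_i|\le1$, $\mathbb E|\beta_i\beta_{i'}|\le1$, and
$$\mathbb E\big[|\beta_i|\,\mathbb I\{|\beta_i|\le\epsilon\}\big]\le\frac{\epsilon^2}{\sqrt{2\pi}},\qquad\mathbb E\big[|\beta_i|\,\mathbb I\{|\beta_i|>n\}\big]\le e^{-n^2/2}.$$

(b) The condition $|\tau_i(y)-t_i|\ge\rho$ says that $|\beta_i|\le s|\langle A_i,g\rangle|/\rho$. It does not involve $p$. Apply (11) and the first estimate above, conditionally on $g$, and then average over $g$. Each of the two alternatives $t_i\in I$ and $\tau_i(y)\in I$ contributes at most $\lambda s^2/(2\pi h\rho^2)$ per index.

(c) The standard deviation is $s\|A_i/\beta_i-A_{i'}/\beta_{i'}\|$. The norm is at least the Euclidean distance from $A_i/\beta_i$ to the line through $A_{i'}$, which is at least $\theta/|\beta_i|$. ∎

*Proof of Lemma 2.* Put $\mathcal S=S\cup S'$. By (11), for $i\ne i'$,
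$$P(i\in\mathcal S)\le4T/h,\qquad P(i,i'\in\mathcal S)\le16T^2/(\theta h^2).$$
If $k=k_0$, a dependence requires $|\mathcal S|>k$. This has probability at most $4T/k$, which suffices.

Otherwise $k=\log h/\log(5/\theta)\le\sqrt h$. Let $r=\lfloor k/2\rfloor$. The matrix $\frac1h\sum_iA_iA_i^\top$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$ with sum $1$. Let $\mathcal E$ be the span of its top $\min(r,d)$ eigenvectors, and let $\bar A_i$ be the projection of $A_i$ onto $\mathcal E^\perp$. Then
$$\sum_{i,i'}\langle\bar A_i,\bar A_{i'}\rangle^2=h^2\sum_{l>r}\lambda_l^2\le h^2/r. \tag{12}$$

Call $i$ *short* if $\|\bar A_i\|<\theta/4$. Since $\|A_i-A_{i'}\|\ge\theta$, the projections of the short rows onto $\mathcal E$ are at least $\theta/2$ apart. They lie in the unit ball, so a volume comparison bounds their number by $(1+4/\theta)^r\le\sqrt h$. Thus $\mathcal S$ contains a short index with probability at most $4T/\sqrt h\le4T/k$.

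Suppose that $\mathcal S$ contains no short index and its rows are dependent. Then the Gram matrix of $(\bar A_i)_{i\in\mathcal S}$ is singular, while its diagonal entries are at least $\theta^2/16$. Its off-diagonal part must have Frobenius norm at least $\theta^2/16$. By (12), the expected square of that norm is at most $16T^2/(\theta r)$. Markov's inequality bounds the probability of this case by
$$O\big(T^2/(\theta^5k)\big)=O(n^{1928+5-2000})=O(n^{-67}).\qquad∎$$

## Appendix B. Reconstruction from membership queries

As in [8], gradients can be simulated by function values.

**Theorem 6.** *A $\theta$-separated network can be reconstructed with probability at least $1-2\delta$ from membership queries. The query bounds of Theorem 1 hold after multiplication by $d$, with a larger absolute constant $C$. In particular, for fixed $\theta$ and $\delta$, $(1+o(1))dh$ membership queries suffice.*

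This matches Theorem 4.

*Proof.* Suppose $x$ is at distance more than $\epsilon$ from every hyperplane. Then $f$ is linear on the ball of radius $\epsilon$ about $x$. Its values at $d$ linearly independent points of this ball determine $\nabla f(x)$. We choose $\epsilon$ so that, with high probability, every query of Algorithm 1 has this property.

All queries other than probes belong to a set of polynomial size that can be sampled in advance. It consists of the endpoints of all steps, cells, random segments and possible bisection pieces, and the point in line 5. For each such point $x$, the density of $\langle A_i,x\rangle$ is at most $1$.

For a probe, conditionally on the past, $\langle A_i,x\pm\eta\nu\rangle$ is Gaussian with mean $\pm\eta\langle A_i,\nu\rangle$ and variance $1-\langle A_i,\nu\rangle^2$. Either its standard deviation is at least $1/2$, or its mean has absolute value at least $\eta/2$. In both cases its density on $[-\eta/4,\eta/4]$ is $O(1/\eta)$.

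By a union bound, an $\epsilon$ that is inverse polynomial in $h,1/\theta,1/\delta$ makes the simulation exact except with probability $\delta/h$. The worst-case query bound of Algorithm 1 holds for arbitrary answers, so this exceptional event only affects the constant $C$. ∎

## Appendix C. Networks with biases

Let $f(x)=\sum_iw_i\max(\langle A_i,x\rangle+b_i,0)$, and suppose a query returns both the value and the gradient. Put $\tilde A_i=(A_i,b_i)$. Assume that $\tilde A_1,\dots,\tilde A_h$ and $e_{d+1}$ are pairwise at distance at least $\theta$. Then Theorem 1 holds with two extra queries and failure probability $2\delta$.

To see this, for $X=(x,x_0)\in\mathbb R^{d+1}$ define
$$F(X)=\sum_iw_i\max(\langle\tilde A_i,X\rangle,0),\qquad c=\tfrac12\sum_iw_i\tilde A_i,\qquad \Psi(X)=\tfrac12\sum_iw_i\operatorname{sgn}(\langle\tilde A_i,X\rangle)\tilde A_i.$$
The network $F$ is bias-free and $\theta$-separated. We have $f(x)=F(x,1)$, and $\nabla F=c+\Psi$ off the hyperplanes. For $x_0\ne0$, one query to $f$ at $x'=x/x_0$ gives
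$$\big(\nabla f(x'),\ f(x')-\langle\nabla f(x'),x'\rangle\big)=c+\operatorname{sgn}(x_0)\Psi(X).$$
Once $c$ is known, each gradient query to $F$ therefore costs one query to $f$. The queries of Algorithm 1 have $x_0\ne0$ almost surely.

To find $c$, use the two points $X=(g,\pm\eta)$ with $g\sim\mathcal N(0,I_d)$ and $\eta=\theta\delta/h$. Separation from $e_{d+1}$ gives $\|A_i\|\ge\theta|b_i|$. So each hyperplane separates the two points with probability at most $\eta/\theta$. With probability at least $1-\delta$, the two values of $\Psi$ agree, and the average of the two answers is $c$.
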